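# HORIZON-FREE OPTIMAL PORTFOLIOS UNDER CONVEX CONSTRAINTS IN A BLACK–SCHOLES MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a market with constant coefficients, in which portfolio proportions must lie in a closed convex set $K$ and the constrained log-optimal portfolio is risky. A pair formed by a portfolio and a Cvitanić–Karatzas auxiliary market is called *horizon-free* if, for every $T$, it satisfies the optimality conditions for some strictly concave $C^1$ utility of wealth at time $T$. No growth condition or bound on risk aversion is imposed. Each such pair has a *spectrum*: the law of its limiting relative risk aversion, under the measure defined by deflated wealth. We prove that every probability measure on $(0,\infty)$ is the spectrum of exactly one pair. These pairs include all those whose utilities satisfy the Inada conditions, and no others when $K$ is a polyhedron or a cone. If the spectrum has compact support in $(0,\infty)$, the portfolio is the long-horizon limit of a Nash bargain among investors with power utilities, and its initial value is explicit.

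*Key words and phrases.* Portfolio constraints, convex duality, forward utility, Widder's theorem, Nash bargaining, mutual funds.

## 1. Introduction and summary

This paper describes the optimal portfolios that do not depend on the investment horizon, when the market has constant coefficients and the portfolio is confined to a closed convex set $K$.

Cvitanić and Karatzas (1992), cited below as CK, showed that a constrained optimum is the unconstrained optimum in a suitable auxiliary market. They identified that market for logarithmic utility and, with deterministic coefficients, for cones and for power utilities. For a cone their dual Bellman equation (15.1) is linear, and all investors use one mutual fund. For general $K$ the equation is fully nonlinear and, as they point out, the mix of stocks depends on the utility function. What is then left of the idea that all investors can be built from a few elementary ones?

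We answer this for portfolios that remain optimal, together with their auxiliary markets, at every horizon. Assume that the constrained log-optimal portfolio is risky. Then every probability measure $m$ on the relative risk aversions $R\in(0,\infty)$ determines exactly one such pair, and every pair with Inada utilities arises in this way. The parameter set does not depend on $K$, and no moment condition is needed.

For compactly supported $m$, the pair comes from a syndicate of power investors who bargain over a common portfolio, with weights $m$ and a distant horizon. If $g(R)$ is the best constrained mean–variance rate at risk aversion $R$, the syndicate starts with the risk aversion $R_0$ given by
$$g(R_0)=\int g(R)\,m(dR). \tag{1.1}$$
For a cone this is the averaging of risk tolerances familiar from Wilson (1968).

The closest earlier results concern forward, or horizon-unbiased, utilities [Henderson and Hobson (2007)]. Without constraints, Berrier, Rogers and Tehranchi (2009) and Musiela and Zariphopoulou (2010) classified the time-monotone ones by means of Widder's (1963) theorem on the heat equation. Their coefficients may be random. Nadtochiy and Tehranchi (2017) treated factor models whose equation can be linearized. Liang and Zariphopoulou (2017) allow convex constraints, for homothetic utilities. Mixtures of powers and pooled investment are studied by Avanesyan and Sircar (2020), and long-run behavior by Geng and Zariphopoulou (2017). Gallay and Scheel (2023) discuss a related representation for Burgers' equation, obtained from the Cole–Hopf transformation. The representations by measures in these works all rest on a linear equation, which is not available here.

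Sections 2 and 3 give the model and the two main theorems. Section 4 introduces coordinates in which the primal and dual equations coincide. They are a logarithmic form of Minty's (1962) rotation of a monotone graph. Section 5 proves a one-sided estimate of the type of Oleinik (1957) and Li and Yau (1986), whose constant depends neither on $K$ nor on the utility. This allows us to dispense with growth conditions in Section 6. The spectrum is constructed in Section 7. Sections 8 and 9 prove a boundary limit theorem of Fatou type, and deduce the inequality (9.1), which gives both uniqueness and stability. Existence is proved in Section 10, using the product of Nash (1950) in the manner of Eisenberg (1961). Sections 11 and 12 contain examples and limitations. Standard parabolic estimates are collected in the Appendix.

## 2. The model

Let $W$ be the coordinate Brownian motion on $C([0,\infty);\mathbb R^d)$ under Wiener measure $P$. We use the natural augmentation of Najnudel and Nikeghbali (2011), which adds only the null sets of finite times. Every positive martingale starting at 1 is then the density process of a probability measure on $\mathcal F_\infty$.

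The interest rate $r$, the appreciation rates $b$ and the invertible volatility matrix $\sigma$ are constant, and $\theta=\sigma^{-1}(b-r\mathbf 1)$. The set $K\subset\mathbb R^d$ is nonempty, closed and convex. We describe a portfolio $\pi\in K$ by its volatility $\xi=\sigma^*\pi$. Put
$$f(\xi)=\begin{cases}r+\theta\cdot\xi,&\xi\in\sigma^*K,\\-\infty,&\text{otherwise,}\end{cases}\qquad \tilde f(\zeta)=\sup_\xi\,[f(\xi)-\xi\cdot\zeta].$$
A *wealth process* $X$ and a *deflator* $Y$ are positive solutions of
$$dX=X[f(\xi_t)\,dt+\xi_t\cdot dW],\qquad dY=-Y[\tilde f(\zeta_t)\,dt+\zeta_t\cdot dW]. \tag{2.1}$$
Here $\xi,\zeta$ are progressively measurable, and $|\xi|^2,|f(\xi)|,|\zeta|^2,|\tilde f(\zeta)|$ are a.s. integrable on bounded time intervals.

With $\zeta=\theta+\sigma^{-1}\lambda$ we have $\tilde f(\zeta)=r+\sup_{\pi\in K}(-\pi\cdot\lambda)$. So $Y/Y_0$ is the state-price density of the auxiliary market $\mathscr M_\lambda$ of CK. The product $XY$ has drift rate $f(\xi)-\xi\cdot\zeta-\tilde f(\zeta)\le0$, and is therefore a supermartingale. The drift vanishes exactly when $\zeta$ belongs to the superdifferential $\partial f(\xi)$.

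For $R>0$ let
$$g(R)=\max_\xi\,[f(\xi)-\tfrac R2|\xi|^2].$$
The maximizer $\xi(R)$ is the projection of $\theta/R$ on $\sigma^*K$. It is characterized by $\zeta(R):=R\xi(R)\in\partial f(\xi(R))$.

**2.1 Assumption.** Throughout the paper, $\xi(1)\ne0$.

If this fails, then $0\in\partial f(0)$ and every investor holds only the bond.

## 3. Horizon-free pairs

**3.1 Definition.** A *utility function* is a strictly increasing, strictly concave $C^1$ function $U$ on an interval $(x_*,\infty)$, $x_*\ge0$, with $U'(x_*+)=\infty$ if $x_*>0$. It satisfies the *Inada conditions* if $x_*=0$, $U'(0+)=\infty$ and $U'(\infty)=0$.

**3.2 Definition.** A wealth process and a deflator form an *optimal pair for $(U,T)$* if $XY$ is a martingale on $[0,T]$ and $Y_T=U'(X_T)$. A pair defined on $[0,\infty)$, with $X_0=Y_0=1$, is *horizon-free* if for every $T>0$ it is optimal for $(U_T,T)$, for some utility function $U_T$.

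This is condition (B) of Section 10 in CK, without consumption and without their integrability requirements on $\lambda$. It implies that $E[U(X'_T)-U(X_T)]\le E[Y_T(X'_T-X_T)]\le0$ for every competing wealth process with $X'_0=X_0$.

To a horizon-free pair we attach the measure $Q$ with density process $XY$. For $B\in\mathcal F_t$, the number $Q(B)$ is the price of $X_t1_B$ in the auxiliary market. Thus $Q$ records how the initial capital is spent.

**3.3 Theorem.** *Under Assumption 2.1, the following hold.*

(i) *For every horizon-free pair, each $U_t$ is of class $C^2$, and $R(t,x)=-xU_t''(x)/U_t'(x)$ is positive and nonincreasing in $x$. With $R_t=R(t,X_t)$, we have $\xi_t=\xi(R_t)$ and $\zeta_t=\zeta(R_t)$ a.e. The limit $R_\infty=\lim R_t\in[0,\infty]$ exists $Q$-a.s. We call its law under $Q$ the* spectrum *of the pair.*

(ii) *Every probability measure on $(0,\infty)$ is the spectrum of exactly one horizon-free pair.*

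(iii) *If the $U_t$ satisfy the Inada conditions, the spectrum is carried by $(0,\infty)$. The converse holds when $K$ is a polyhedron or a cone.*

For polyhedra and cones, which include all the constraint sets in Section 14 of CK, the horizon-free pairs with Inada utilities are thus in bijection with the probability measures on $(0,\infty)$.

Let $C_R(Z)=(EZ^{1-R})^{1/(1-R)}$, with $C_1(Z)=\exp E\log Z$, be the certainty equivalent at constant relative risk aversion $R$.

**3.4 Theorem.** *Suppose Assumption 2.1 holds, and let $I\subset(0,\infty)$ be a compact interval.*

(i) *For each probability measure $m$ on $I$ and each $T$, a unique wealth process on $[0,T]$ with $X_0=1$ maximizes*
$$\int\log C_R(X_T)\,m(dR). \tag{3.1}$$
*As $T\to\infty$, this process and its portfolio converge, locally uniformly in probability, to those of the pair with spectrum $m$. The limiting initial portfolio is $(\sigma^*)^{-1}\xi(R_0)$, with $R_0$ given by (1.1).*

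(ii) *Let $T_n\to\infty$, and let $U^n$ be utilities on $(0,\infty)$ with relative risk aversion in $I$. Along a subsequence, their optimal wealth and portfolio processes, with unit capital, converge in the same sense to those of a horizon-free pair with spectrum on $I$.*

## 4. Self-dual coordinates

Put $k=(1-R)/(1+R)\in(-1,1)$. Functions of $R$, and measures in $R$, will also be regarded as functions and measures in $k$. Define
$$\eta(k)=\xi(R)+\zeta(R),\qquad a(k)=\tfrac12|\eta(k)|^2,\qquad A(k)=2g(R),\qquad H(k)=kA(k).$$
The letter $J$ always denotes a compact subinterval of $(-1,1)$.

**4.1 Lemma.** *The function $\eta$ is locally Lipschitz, and $a\ge a_0:=\frac12|\xi(1)|^2$. Moreover,*
$$A'=a,\qquad H'=A+ka,\qquad ka(k)\text{ is nondecreasing},\qquad |H'|\le Ca.$$
*In particular $H''\ge a_0$.*

*Proof.* Let $R<R'$, $\xi=\xi(R)$ and $\xi'=\xi(R')$. Monotonicity of $\partial f$ gives $(R\xi-R'\xi')\cdot(\xi-\xi')\le0$. Hence
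$$R|\xi-\xi'|\le(R'-R)|\xi'|,\qquad(|\xi|-|\xi'|)(R|\xi|-R'|\xi'|)\le0.$$
So $\xi(\cdot)$ is locally Lipschitz, $|\xi(R)|$ is nonincreasing, and $|\zeta(R)|$ is nondecreasing. It follows that $|\eta|=|\xi|+|\zeta|\ge|\xi(1)|$, and that $ka=\frac12(|\xi|^2-|\zeta|^2)$ is nondecreasing in $k$. From $g'=-\frac12|\xi|^2$ and $dR/dk=-\frac12(1+R)^2$ we get $A'=a$.

Finally, $f(\xi(1))-\zeta(R)\cdot\xi(1)\le g(R)\le f(\xi(R))$. Therefore $|A|\le C(1+|\eta|)\le C'a$. □

Since $k=(|\xi|-|\zeta|)/(|\xi|+|\zeta|)$, any two points of the curve $(\xi(R),\zeta(R))$ satisfy
$$|k-k'|\le C(|\xi-\xi'|+|\zeta-\zeta'|). \tag{4.1}$$

The *profile* of a utility function is the function $w:\mathbb R\to\mathbb R$ defined by
$$w(\log(x/y))=\log(xy)\qquad\text{for }y=U'(x).$$
Its difference quotients lie in $(-1,1)$, and slope $k$ corresponds to relative risk aversion $R$. Conversely, a function with difference quotients in $(-1,1)$ is a profile if it is convex, or if its slopes lie in some $J$. A convex profile gives the Inada conditions if and only if both $w(s)-s$ and $w(s)+s$ are unbounded below.

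Because $w$ is 1-Lipschitz, for $y=U'(x)$ and all $x',y'>0$ we have
$$w(\log(x'/y'))-\log(x'y')\le2\log\max(x/x',\,y/y'). \tag{4.2}$$

## 5. Bounded risk aversion

In these coordinates the Bellman equation becomes
$$v_t+M_s+H(u)=0,\qquad u=v_s,\quad M=A(u). \tag{5.1}$$

**5.1 Definition.** A *solution* is a function $v(t,s)$ satisfying (5.1), with $|u|<1$ and $v,M\in C^{1,2}$. It is *basic, with horizon $T\le\infty$*, if it is defined on $[0,T)\times\mathbb R$, extends continuously to $t=T$ when $T<\infty$, and has $u$ with values in some $J$.

By Proposition A.1, every profile with slopes in $J$ is the terminal value of a basic solution with slopes in $J$.

Put $q=M_s=a(u)u_s$. Differentiating (5.1) gives
$$M_t+aM_{ss}+H'M_s=0, \tag{5.2}$$
$$q_t+aq_{ss}+(H'+a_s)q_s=-(H')_s\,q\le-q^2\quad\text{a.e.} \tag{5.3}$$
Here $a$ and $H'$ are evaluated at $u$, and $a_s$, $(H')_s$ are derivatives of these compositions. The inequality holds because $H'(u)-M=ua(u)$ is a nondecreasing function of $M$. Where $u\in J$ we have $|a_s|\le C_J|q|$. By Proposition A.1, the Itô–Krylov formula applies to $q$.

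Along a process $S$ we write $u_t,q_t,M_t$ for $u(t,S_t),q(t,S_t),M(t,S_t)$, and $R_t$ for the risk aversion corresponding to $u_t$.

**5.2 Lemma.** *Let $v$ be a solution, and suppose that*
$$dS=[A(u_t)-u_ta(u_t)]\,dt+\eta(u_t)\cdot dW. \tag{5.4}$$
*Then $X=e^{(v(t,S)+S)/2}$ and $Y=e^{(v(t,S)-S)/2}$ satisfy (2.1) with $\xi_t=\xi(R_t)$ and $\zeta_t=\zeta(R_t)$.*

*Proof.* By Itô's formula and (5.1),
$$dv(t,S)=u\,dS-H(u)\,dt=-u^2a\,dt+u\eta\cdot dW. \tag{5.5}$$
Now $(1+u)\eta=2\xi$, $u\eta=\xi-\zeta$ and $u(1+u)a=(1-R)|\xi|^2$. Hence
$$d\log X=[f(\xi)-\tfrac12|\xi|^2]\,dt+\xi\cdot dW.$$
Subtract this from (5.5), and use $\tilde f(\zeta)=f(\xi)-\xi\cdot\zeta$, to obtain the equation for $Y$. □

For a basic solution the coefficients of (5.4) are bounded, and Lipschitz in $s$ away from the horizon. Starting from $S_0=0$ we obtain a *basic pair*. It has $X_0=Y_0=e^{v(0,0)/2}$, and is optimal at each horizon $t$ for the profile $v(t,\cdot)$.

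Whenever $XY$ in Lemma 5.2 is a martingale, Girsanov's theorem and (5.2) give, under the corresponding measure $Q$,
$$dS=H'(u_t)\,dt+dN,\qquad d\langle N\rangle=2a(u_t)\,dt,\qquad dM_t=q_t\,dN, \tag{5.6}$$
where $N$ is a local martingale.

The solution $ks-H(k)t$ gives the pair $(X^{[k]},Y^{[k]})$ of a power investor. Under its measure $Q^{[k]}$, the variable $S^{[k]}_t$ is normal, with mean $H'(k)t$ and variance $2a(k)t$.

Call a profile *smooth* if it has bounded continuous second and third derivatives.

**5.3 Lemma.** *Every basic solution satisfies $q\ge-1/(T-t)$. If its terminal profile is smooth and convex, then $q\ge0$.*

*Proof.* Fix $t_0<T'<T$; then $q$ is bounded on $[0,T']\times\mathbb R$. From an arbitrary point at time $t_0$, run the diffusion with generator $a\partial_s^2+(H'+a_s)\partial_s$. The function $z(t)=-1/(T'-t)$ satisfies $z'=-z^2$. By (5.3),
$$(q_t-z(t))\exp\int_{t_0}^t(q+z)\,dt'$$
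is a supermartingale on $[t_0,T')$. It is nonnegative for $t$ near $T'$, hence also at $t_0$. Let $T'\uparrow T$.

In the smooth convex case $q$ is bounded and continuous up to $T$, and the same argument applies with $z=0$. □

We shall also use the *support theorem* [Bass (1998), Section I.8]. A diffusion with bounded coefficients and volatility bounded away from zero stays in a given tube around a given line segment, issued from its starting point, with probability at least $c>0$. The constant depends only on the coefficient bounds and on the duration, slope and radius of the tube. The bounds are needed only inside the tube.

## 6. Approximation and regularity

If $Q$ is the measure of a pair $(X,Y)$, then $X'/X$ and $Y'/Y$ are $Q$-supermartingales for every wealth process $X'$ and deflator $Y'$. We use this together with a standard fact.

**6.1 Lemma.** *Let $Z^n$ be positive continuous supermartingales, possibly under different measures, whose initial and terminal values tend to 1 in probability. Then $\sup_t|Z^n_t-1|$ and the total quadratic variation of $\log Z^n$ tend to 0 in probability. The time interval may be infinite.*

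*Proof.* The initial values are constants, and $EZ^n_T\le Z_0^n$. Hence $E|Z^n_T-1|\to0$. Apply Doob's inequality to $E[Z^n_T|\mathcal F_t]-1$ and to the nonnegative supermartingale $Z_t^n-E[Z^n_T|\mathcal F_t]$. This gives the first assertion. If $\tau$ is the exit time from $[\frac12,2]$, capped at $T$, then $E\langle\log Z^n\rangle_\tau\le2(\log Z_0^n-E\log Z^n_\tau)\to0$. □

**6.2 Lemma.** *Let $(X,Y)$ and $(X^n,Y^n)$ be optimal pairs with horizon $T$ and profiles $w,w^n$, such that $X_0=Y_0$ and $X_0^n=Y_0^n$. Suppose that $w^n\to w$ pointwise, and that*
$$w^n\le\max(w,-1/\varepsilon_n)+\varepsilon_n\qquad\text{with }0<\varepsilon_n\to0.$$
*Then $X^n/X$ and $Y^n/Y$ tend to 1, uniformly on $[0,T]$, in probability.*

*Proof.* Let $\Pi_n=(X^n_T-X_T)(Y^n_T-Y_T)$. The martingale and supermartingale properties give
$$E\Pi_n\ge(X_0^n-X_0)^2. \tag{6.1}$$
To bound $\Pi_n^+$, put $\alpha=X^n_T/X_T$, $\beta=Y^n_T/Y_T$, $S=\log(X_T/Y_T)$ and $S^n=\log(X^n_T/Y^n_T)$.

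Suppose $\alpha,\beta<1$. By (4.2), $2\log\max(\alpha,\beta)\ge w^n(S)-w(S)\to0$. Since $\Pi_n\le X_TY_T(1-\max(\alpha,\beta))$, this case contributes $o(1)$ by dominated convergence.

Suppose $\alpha,\beta>1$. Either $\Pi_n\le X^n_TY^n_T\le e^{\varepsilon_n-1/\varepsilon_n}$, or $w^n(S^n)\le w(S^n)+\varepsilon_n$. In the latter case (4.2) gives $\min(\alpha,\beta)\le e^{\varepsilon_n/2}$, so
$$\Pi_n\le(e^{\varepsilon_n/2}-1)(X_T^nY_T+X_TY^n_T).$$

Altogether $E\Pi_n^+\le o(1)(1+X_0^n)$. By (6.1), $X_0^n\to X_0$ and $\Pi_n\to0$ in $L^1$.

The function $w(s)+s$ is strictly increasing, and $w(s)-s$ is strictly decreasing. Hence $\Pi_n$ stays away from zero along any subsequence on which $|S^n-S|$ does. So $S^n\to S$, and $\alpha,\beta\to1$, in probability. Apply Lemma 6.1. □

For an optimal pair with horizon $t$, profile $w$ and $X_0=Y_0$, inequality (4.2) and Markov's inequality give
$$Q^{[k]}\big[w(S^{[k]}_t)\ge kS^{[k]}_t-H(k)t+2\log c\big]\le2X_0/c,\qquad c>0. \tag{6.2}$$

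**6.3 Lemma.** *Let $v^n$ be basic solutions with horizons $T_n\to\infty$, such that $v^n(t,0)$ is bounded in $n$ for each $t\ge0$. A subsequence converges pointwise to a function $v$, convex in $s$, for which one of the following holds.*

(a) *One of $v(t,s)-s$ and $v(t,s)+s$ is independent of $s$ for all large $t$.*

(b) *$v$ is a solution on $(0,\infty)\times\mathbb R$, and there $v^n\to v$ and $u^n\to u$ locally uniformly.*

*Proof.* The function $H$ is bounded below. So Lemma 5.3 gives $\partial_tv^n\le C$ and $v^n_{ss}\ge-o(1)$ on bounded time intervals. Helly's theorem yields a pointwise limit $v$, convex in $s$, with $v-Ct$ nonincreasing in $t$. If $v(t,s)\mp s$ is constant in $s$ for one $t$, then at later times it is convex and bounded above, hence constant. This is case (a).

Otherwise fix $0<t_0<T$. The function $v(T+1,\cdot)$ has a subgradient $k_0\in(-1,1)$. There is therefore a constant $C'$ such that, for each $L>0$, all large $n$ and all $t\le T+1$,
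$$v^n(t,-L)\ge-k_0L-C',\qquad v^n(t,0)\le C'.$$
For $L$ large, and then $n$ large, it follows that $u^n(t,-L)\le k_1:=(1+k_0)/2$ for $t\le T+1$. We claim that $u^n$ stays away from 1 on $\Delta=[t_0,T]\times[-L,L]$.

*Suppose $A(1-)<\infty$.* Start the diffusion (5.6) of $v^n$ at a point of $\Delta$. In the clock $\langle N\rangle$ it is a Brownian motion with bounded drift, because $|H'|\le Ca$. This clock runs at rate at least $2a_0$. So the diffusion reaches $-L$ before time $T+1$ with probability at least $c>0$, independently of $n$. Since $M^n$ is a bounded martingale along it,
$$M^n\le cA(k_1)+(1-c)A(1-)\quad\text{on }\Delta.$$

*Suppose $A(1-)=\infty$*, so that $H(1-)=\infty$. Let $C_1=L+\sup_n\sup_\Delta|v^n|$ and $c=3\sup_nX_0^n$. Choose $k>k_1$ with $H(k)t_0>|C_1+2\log c|$. If $u^n$ exceeded $k$ somewhere in $\Delta$ for infinitely many $n$, it would equal $k$ at points $(t_n,s_n)\in\Delta$. Then
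$$v^n(t_n,s)\ge ks-C_1-o(1)(s-s_n)^2.$$
The probability in (6.2), for the $n$th pair at time $t_n$, would tend to 1. But it is at most $2/3$.

This proves the claim, and the bound away from $-1$ is symmetric. The interior estimates of Proposition A.1 now give (b). □

**6.4 Proposition.** *For a horizon-free pair, the profiles $v(t,\cdot)$ of the $U_t$ form a solution on $(0,\infty)\times\mathbb R$, with $q\ge0$. The process $S=\log(X/Y)$ satisfies (5.4) and (5.6) for $t>0$.*

*Proof.* Let $w$ be the profile of $U_T$. The functions
$$w^j=(1-j^{-2})(w+j)^+-j$$
have slopes in $[-1+j^{-2},1-j^{-2}]$, converge to $w$, and are at most $\max(w,-j)$. By Lemma 6.2 their basic pairs converge to $(X,Y)$ on $[0,T]$. A diagonal choice gives basic pairs, with horizons tending to infinity, that converge to $(X,Y)$ locally uniformly in probability.

Lemma 6.3 applies to them, and its limit satisfies $v(t,S_t)=\log(X_tY_t)$. In case (a), one of $X_t,Y_t$ is constant for some $t>0$, and hence both are. Then $XY\equiv1$ on $[0,t]$, so $\xi=\zeta\in\partial f(\xi)$, that is, $\xi\equiv\xi(1)\ne0$. This contradicts the constancy of $X_t$.

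So (b) holds, and (5.4) passes to the limit. By the support theorem $S_t$ has full support. Therefore $v(t,\cdot)$ is the profile of $U_t$. □

With Lemma 5.2, this proves Theorem 3.3(i), apart from the existence of $R_\infty$.

## 7. The spectrum

For two horizon-free pairs, put $\alpha_t=X^2_t/X^1_t$ and $\beta_t=Y^2_t/Y^1_t$. Under $Q^1$ these supermartingales have finite limits $\alpha,\beta$, with means at most 1. A positive continuous supermartingale tends to zero where its logarithm has infinite quadratic variation. So (4.1) gives
$$\int_0^\infty|u^1_t-u^2_t|^2\,dt<\infty\qquad Q^1\text{-a.s. on }\{\alpha\beta>0\}. \tag{7.1}$$

Now fix one pair, with solution $v$. For $|k|<1$ put
$$w^k(t,y)=v(t,y+tH'(k))-k(y+tH'(k))+H(k)t.$$
Since $q\ge0$ and $H''\ge a_0$, equation (5.1) gives $\partial_tw^k\le-\frac{a_0}2(\partial_yw^k)^2$. Integrating along a segment, we obtain
$$w^k(t',y')\le w^k(t,y)+\frac{(y'-y)^2}{2a_0(t'-t)},\qquad 0<t<t'. \tag{7.2}$$
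In particular,
$$\ell(t,k):=-\inf_yw^k(t,y)=\sup_s\,[ks-v(t,s)]-H(k)t$$
is nondecreasing in $t$. When $u_t=k$, the supremum is attained at $S_t$. Hence
$$(1-k)\log\frac{X^{[k]}_t}{X_t}+(1+k)\log\frac{Y_t^{[k]}}{Y_t}=\ell(t,k)\ge\ell(1,k)\qquad\text{if }t\ge1,\ u_t=k. \tag{7.3}$$

**7.1 Proposition.** *The limit $u_\infty=\lim u_t\in[-1,1]$ exists $Q$-a.s.*

*Proof.* Where $u_t=k$ at arbitrarily large times, both ratios in (7.3) have positive limits. There $\int|u_t-k|^2dt<\infty$, by (7.1). This cannot hold for two different rational $k$. Since $u_t$ is continuous, it converges. □

**Proof of Theorem 3.3(iii).** We treat the endpoint $k=1$. The other is symmetric.

*Suppose $A(1-)=\infty$.* The continuous local martingale $M_t$ cannot tend to $+\infty$, so $Q[u_\infty=1]=0$. Also $v(t,s)-s$ is unbounded below for each $t>0$. Indeed, otherwise, for $k$ near 1, the event in (6.2) with $c=5$ would contain $\{S_t^{[k]}\ge0\}$, which has probability at least $\frac12$. So at such an endpoint both properties always hold.

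*Suppose $A(1-)<\infty$ and the Inada conditions hold.* Then $\ell(1,k)\to\infty$ as $k\uparrow1$. By (7.3) and the maximal inequality,
$$Q[u_t=k\text{ for some }t\ge1]\le2e^{-\ell(1,k)/2}\to0.$$
Hence $Q[u_\infty=1]=0$.

*The converse.* If $K$ is a polyhedron or a cone, then $\xi(R)$ is affine in $1/R$ for small $R$, and also for large $R$. At each endpoint, therefore, either $|A|\to\infty$, a case already settled, or $a$ and $H'$ are Lipschitz up to that endpoint. Assume the latter at $k=1$, and suppose that $v(t_0,s)-s$ is bounded below for some $t_0>0$.

Integrate (5.1) over $s\in[L,L+1]$ and between the times $t_0$ and $t>0$. On this region $M$ and $H(u)$ are bounded, uniformly in $L\ge0$. So $v(t,s)-s$ is bounded below for every $t>0$, and $u(t,\infty)=1$. Letting $L\to\infty$ now shows that $\inf_s[v(t,s)-s]+H(1)t$ does not depend on $t$.

Consequently $G_t=v(t,S_t)-S_t+H(1)t$ is bounded below. By (5.5) and (5.6),
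$$dG=B(u_t)\,dt-(1-u_t)\,dN,\qquad B(k)=H(1)-H(k)-H'(k)(1-k)>0.$$
We have $B(k)\le Ca(k)(1-k)^2$. For $k\ge0$ this follows from the Lipschitz property of $H'$, and for $k\le0$ from Lemma 4.1. So $e^{-CG}$ is a bounded submartingale on $[1,\infty)$, and its limit is nonzero with positive probability. On $\{|u_\infty|<1\}$, however, $G_t/t\to B(u_\infty)>0$. Thus the spectrum is not carried by $(-1,1)$. □

## 8. Behavior at large times

**8.1 Lemma.** *Consider a horizon-free pair, with $T=\infty$, or a basic pair with horizon $T$ and smooth convex terminal profile. Let $\tau$ be the first time $t\in[1,T]$ at which $u_t\notin\operatorname{int}J$ or $\int_1^tq^2\,dt'\ge L$, with $\tau=\infty$ if there is none. There are a probability measure $\tilde Q$ and a constant $C=C(J,L)$ such that $Q(\cdot)\le C\tilde Q(\cdot)^{1/2}$ and, for finite $t\in[2,T]$,*
$$\tilde E[q_t;\,t<\tau]\le\frac1{t-1},\qquad\tilde E\sup_{t\le t'\le T}|u_{t'\wedge\tau}-u_{t\wedge\tau}|\le\frac C{\sqrt t}. \tag{8.1}$$

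*Proof.* Use Girsanov's theorem to add the drift $a_s$ to $S$ on $[1,\tau\wedge T]$. The quadratic variation of the exponent is at most $C_JL$. This defines $\tilde Q$, and the bound on $Q$ follows from the Cauchy–Schwarz inequality.

By (5.3), $q_{t\wedge\tau}+\int_1^{t\wedge\tau}q^2dt'$ is a nonnegative local supermartingale under $\tilde Q$. Argue conditionally on $\mathcal F_1$, and let $\rho(t)=\tilde E[q_t;t<\tau]$. For $t<t'$,
$$\int_t^{t'}\rho^2\le\tilde E\int_{t\wedge\tau}^{t'\wedge\tau}q^2\le\rho(t)-\rho(t').$$
Hence $\rho(t)\le1/(t-1)$, and the middle term obeys the same bound.

Under $\tilde Q$, the drift of $M$ and the rate of its quadratic variation are bounded by $C_Jq^2$ before $\tau$. The Burkholder–Davis–Gundy inequality and $A'\ge a_0$ give the second estimate. □

Say that $p\in(-1,1)$ is *$(t,L,\Gamma)$-regular for $v$* if
$$|u(t',s)-p|\le\Gamma/\sqrt t\qquad\text{whenever }t\le t'\le2t,\quad|s-t'H'(p)|\le L\sqrt t.$$

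**8.2 Lemma.** *Let a horizon-free pair have spectrum $m$ carried by $(-1,1)$. Then $(S_t-tH'(u_\infty))/\sqrt t$, $t\ge2$, is bounded in $Q$-probability. For all $\varepsilon,L>0$ there is $\Gamma$ such that, for all large $t$, the $(t,L,\Gamma)$-regular points have $m$-measure at least $1-\varepsilon$.*

*Proof.* Almost surely, $u_t$ stays in a compact subset of $(-1,1)$ for $t\ge1$. Also $\int_1^\infty q^2dt<\infty$, because $M$ converges. So $Q[\tau=\infty]$ can be made arbitrarily close to 1 in Lemma 8.1. Write $O_Q$ for bounds in $Q$-probability. From (8.1),
$$\sup_{t'\ge t}|u_{t'}-u_\infty|=O_Q(t^{-1/2}),\qquad\int_1^t|u_{t'}-u_\infty|\,dt'=O_Q(t^{1/2}).$$
By (5.6), $y_t:=S_t-tH'(u_\infty)=O_Q(t^{1/2})$.

Let $w$ denote $w^k$ with $k=u_\infty$. By (5.5), (5.6) and the convexity of $H$,
$$w(3t,y_{3t})-w(t/2,y_{t/2})\ge\int_{t/2}^{3t}(u_{t'}-u_{t/2})\,dN_{t'}+(u_{t/2}-u_\infty)(N_{3t}-N_{t/2}).$$
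The right side is $O_Q(1)$.

Now take $t\le t'\le2t$ and $|y|\le(L+1)\sqrt t$. Two applications of (7.2) give, uniformly in $(t',y)$,
$$w(3t,y_{3t})-O_Q(1)\le w(t',y)\le w(t/2,y_{t/2})+O_Q(1).$$
So the oscillation of $w$ on this rectangle is $O_Q(1)$. Since $w$ is convex in $y$, its derivative $u-u_\infty$ is $O_Q(t^{-1/2})$, uniformly for $|y|\le L\sqrt t$. □

## 9. Comparison and uniqueness

**9.1 Proposition.** *Let two horizon-free pairs have spectra $m^1,m^2$ on $(-1,1)$. Suppose that $m^1=m^2(\cdot\,|B)$, where $h=m^2(B)>0$. Then the limits $\alpha,\beta$ of Section 7 are positive $Q^1$-a.s. With $\gamma$ defined by $\gamma^2=\alpha^{1-u^1_\infty}\beta^{1+u^1_\infty}$, $\gamma>0$, we have*
$$E^{Q^1}\left[\frac{|(\alpha-\gamma)(\beta-\gamma)|+(\gamma-\sqrt h)^2}{\gamma}\right]\le2(1-\sqrt h). \tag{9.1}$$

*Proof.* Let $D=v^2-v^1$ and $\hat Q^i=Q^i[\,\cdot\,|u^i_\infty\in B]$, so that $\hat Q^1=Q^1$. Under $\hat Q^i$ the variable $u^i_\infty$ has law $m^1\le m^2/h$. By Lemma 8.2 it is, with high probability, regular for both $v^1$ and $v^2$.

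*Step 1: the limit of $D$ along paths.* We have $S^1_t-S^2_t=\log(\beta_t/\alpha_t)$, and therefore
$$D(t,S^1_t)=\begin{cases}2\log\beta_t-\displaystyle\int_{S^2_t}^{S^1_t}(1-v^2_s(t,s))\,ds,&\alpha_t\le\beta_t,\\[2mm]2\log\alpha_t-\displaystyle\int_{S^1_t}^{S^2_t}(1+v^2_s(t,s))\,ds,&\alpha_t\ge\beta_t.\end{cases}$$
The integrands are positive. By regularity, $v^2_s(t,s)\to u^1_\infty$ in probability, uniformly for $|s-S^1_t|\le\sqrt t$. Hence, in $Q^1$-probability,
$$D(t,S^1_t)\to(1-u^1_\infty)\log\alpha+(1+u^1_\infty)\log\beta\in[-\infty,\infty). \tag{9.2}$$
This includes the cases in which $\alpha$ or $\beta$ vanishes. Exchanging the pairs, we see that $D(t,S^2_t)$ converges in $\hat Q^2$-probability to a limit in $(-\infty,\infty]$.

*Step 2: both limits are given by one function of $u_\infty$.* Fix $i$, drop it from the notation, and put $\varphi=\arctan D$. We claim that
$$\varphi(t,S_t)-\varphi(2t,2tH'(u_\infty))\to0\quad\text{in }\hat Q\text{-probability}. \tag{9.3}$$

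Fix $\varepsilon>0$. The coefficients of (5.6) are locally Lipschitz, so $S$ is Markov under $Q$ and we may write
$$e(t,S_t)=Q\big[\,|\varphi(2t,S_{2t})-\varphi(t,S_t)|>\varepsilon\ \big|\ \mathcal F_t\big].$$
By Step 1, and since $Q[u_\infty\in B|\mathcal F_t]\to1_B(u_\infty)$, we have $e(t,S_t)\to0$ in $\hat Q$-probability.

Consider a deterministic $p\in J$ that is $(t,L+1,\Gamma)$-regular for both solutions, and a point $z$ with $|z-tH'(p)|\le L\sqrt t$. Start (5.6) at $(t,z)$, subtract $t'H'(p)$ from $S_{t'}$, and rescale time by $t$ and space by $\sqrt t$. For large $t$ the resulting diffusion has bounded coefficients and nondegenerate volatility while it stays in $[-L-1,L+1]$, with bounds independent of $t,p,z$. By the support theorem,
$$|S_{2t}-2tH'(p)|\le\sqrt t\,\min(1,\varepsilon/(2\Gamma))$$
with probability at least $c=c(J,L,\Gamma,\varepsilon)>0$.

On this interval $|D_s(2t,\cdot)|\le2\Gamma/\sqrt t$. If $e(t,z)<c$, the interval contains a point at which $\varphi(2t,\cdot)$ is within $\varepsilon$ of $\varphi(t,z)$. So
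$$|\varphi(t,z)-\varphi(2t,2tH'(p))|\le2\varepsilon.$$
This implication is deterministic, and we may substitute $(z,p)=(S_t,u_\infty)$. By Lemma 8.2, its hypotheses hold for large $t$ with probability arbitrarily close to 1, for suitable $J,L,\Gamma$. This proves (9.3).

It follows that $p\mapsto D(t,tH'(p))$ converges in $m^1$-measure to an extended real function $\psi$. The limits in Step 1 are $\psi(u^1_\infty)$ and $\psi(u^2_\infty)$. The first excludes the value $+\infty$ and the second excludes $-\infty$, so $\psi$ is finite $m^1$-a.e. Therefore $\alpha\beta>0$ and $\gamma=e^{\psi(u^1_\infty)/2}$, $Q^1$-a.s.

*Step 3: the inequality.* The density process of $Q^2$ with respect to $Q^1$ is $\alpha_t\beta_t$. Its limit is positive $Q^1$-a.s. Hence $Q^1\ll Q^2$, and $u^1_\infty=u^2_\infty$ $Q^1$-a.s. by (7.1). By the counterpart of (9.2) for the second pair, the limit is finite $\hat Q^2$-a.s. The Lebesgue decomposition thus gives
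$$1_B(u^2_\infty)\,dQ^2=\alpha\beta\,dQ^1,\qquad\text{whence}\qquad E^{Q^1}[\alpha\beta\,|\,u^1_\infty]=h.$$

Since $\gamma$ lies between $\alpha$ and $\beta$,
$$\frac{|(\alpha-\gamma)(\beta-\gamma)|}\gamma+\frac{\alpha\beta}\gamma+\gamma=\alpha+\beta.$$
Take expectations. As $\gamma$ is a function of $u^1_\infty$, we may replace $\alpha\beta/\gamma$ by $h/\gamma$. The right side has mean at most 2. Subtracting $2\sqrt h$ gives (9.1). □

**Proof of uniqueness in Theorem 3.3(ii).** If $m^1=m^2$, take $h=1$. Then $\gamma=1$ and $(\alpha-1)(\beta-1)=0$. Since $|u^1_\infty|<1$, this forces $\alpha=\beta=1$. By Lemma 6.1, applied to a constant sequence, the pairs coincide $Q^1$-a.s. Finally, $Q^1$ is equivalent to $P$ on each $\mathcal F_t$. □

## 10. Existence

**Proof of Theorem 3.4.** Let $J$ correspond to $I$.

*Step 1: compactness.* Consider basic solutions with slopes in $J$, with $v^n(0,0)=0$, and with horizons tending to infinity. By Proposition A.1, a subsequence converges locally uniformly on $[0,\infty)\times\mathbb R$, together with $u^n$, to a basic solution with infinite horizon. The coefficients of (5.4) are uniformly Lipschitz on bounded time intervals. So the pairs and their portfolios converge locally uniformly in probability, and the limit pair is horizon-free.

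For (ii), solve (5.1) with the profile of $U^n$, and start (5.4) at the point where $X_0=1$. Multiplying $U^n$ by a constant, which replaces $v(t,s)$ by $v(t,s+c)+c$, we may assume $Y_0=1$. The preceding paragraph then applies.

*Step 2: the bargaining solution.* For $c\in C(I)$ let $(X,Y)$ be the basic pair with horizon $T$ for
$$U_c'(x)=\int x^{-R}e^{-c(R)}\,m(dR),$$
and put $\Phi(c)(R)=\log E(X_T/X_0)^{1-R}$. The portfolios are bounded independently of $c$. So the functions $\Phi(c)$ are uniformly bounded and uniformly Lipschitz.

A change of size $\varepsilon$ in $c$ changes the profile by at most $2\varepsilon$. By Lemma 6.2 and uniform integrability, $\Phi$ is well defined and continuous. Schauder's theorem gives a fixed point $c$. For it,
$$X_0^2=E[X_TY_T]=\int X_0^{1-R}\,m(dR),$$
so $X_0=Y_0=1$ and $e^{c(R)}=EX_T^{1-R}$.

Let $X'$ be any wealth process with $X_0'=1$. Jensen's inequality, under the measure with density $e^{-c(R)}X_T^{1-R}$, gives
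$$C_R(X'_T)/C_R(X_T)\le e^{-c(R)}E[X'_TX_T^{-R}].$$
Take logarithms, integrate, and use Jensen's inequality again:
$$\int\log\frac{C_R(X'_T)}{C_R(X_T)}\,m(dR)\le\log E[X'_TY_T]\le0.$$
Equality forces $X'_T=X_T$, and then $X'=X$ by Lemma 6.1. Thus $X$ is the unique maximizer of (3.1).

*Step 3: the spectrum of the limit.* Let $\mu_x$ be the probability measure proportional to $x^{-R}e^{-c(R)}m(dR)$. The fixed-point property says that
$$E^Q[\mu_{X_T}]=m. \tag{10.1}$$
The mean $\bar R$ of $\mu_x$ is the relative risk aversion of $U_c$ at $x$. The profile of $U_c$ is smooth, with second derivative $2\operatorname{Var}(\mu_x)/(1+\bar R)^3$. So it is convex, and $\operatorname{Var}(\mu_{X_T})\le Cq_T$.

Since $M$ is bounded, $E^Q\int_0^Tq^2dt\le C$. Apply Lemma 8.1 with an interval containing $J$ in its interior. Then $Q[\tau\le T]\le C/L$, and (8.1) shows that
$$q_T+|u_T-u_t|\to0\quad\text{in }Q\text{-probability as }t\to\infty,\text{ uniformly in }T\ge t.$$
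By (10.1), the $Q$-law of $u_t$ therefore tends weakly to $m$ as $t\to\infty$, uniformly in $T\ge t$.

For fixed $t$ these laws converge along the subsequences of Step 1. Hence every limit pair has spectrum $m$. By uniqueness, the whole family converges. For the limit, $M_t=2g(R_t)$ is a bounded $Q$-martingale on $[0,\infty)$, which gives (1.1). □

**Proof of existence in Theorem 3.3(ii).** Take $J_n\uparrow(-1,1)$ with $m(J_1)>0$. Let $(X^n,Y^n)$ be the basic pair with spectrum $m^n=m(\cdot\,|J_n)$, just constructed.

*Step 1: a Cauchy sequence.* For $n<n'$, Proposition 9.1 applies with $B=J_n$ and $h\ge m(J_n)$. The measures $m^n$ are tight in $(-1,1)$. So (9.1) shows that $\gamma$, and then $\alpha$ and $\beta$, tend to 1 in $Q^n$-probability as $n\to\infty$, uniformly in $n'$.

Since $dQ^{n'}\ge\alpha\beta\,dQ^n$, the $Q^n$ converge in total variation to a measure $Q$. By Lemma 6.1, the differences of $(\log X^n,\log Y^n)$ tend to zero uniformly on $[0,\infty)$, and those of $(\xi^n,\zeta^n)$ tend to zero in $L^2(0,\infty)$, both in $Q$-probability. Let $X,Y,\xi,\zeta$ be the limits.

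*Step 2: the limit does not degenerate.* By Step 1, $v^n(t,0)$ is bounded for each $t$. Lemma 6.3 gives a limit $v$, with $v(t,S_t)=\log(X_tY_t)$ $Q$-a.s.

In case (a), $X$ or $Y$ is eventually deterministic. Fix a large $n$, and note that $\log X^n_t$ and $\log Y^n_t$ are bi-Lipschitz functions of $S^n_t$, uniformly in $t$. With positive $Q^n$-probability, $S^n$ would then stay within a fixed distance of a deterministic sequence at all large integer times. This contradicts the support theorem and the Markov property. So (b) holds.

In particular $v(t,s)+s\to\infty$ as $s\to\infty$, and $v(t,s)-s\to\infty$ as $s\to-\infty$. The variables $X_t^n,Y^n_t$ are bounded in $P$-probability, because $E[X^n_tY^{[0]}_t]\le1$ and $E[X_t^{[0]}Y^n_t]\le1$. Hence $S^n_t$ and $\log(X_t^nY_t^n)$ are bounded in $P$-probability.

The $L^1(P)$-limit of $X^n_tY^n_t$, which is the density of $Q$ on $\mathcal F_t$, is therefore positive. So the convergences of Step 1 hold under $P$ on bounded time intervals.

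*Step 3: identification.* The graph of $\partial f$ is closed, so $\zeta\in\partial f(\xi)$ and $\tilde f(\zeta)=f(\xi)-\xi\cdot\zeta$. Thus (2.1) passes to the limit. The product $XY$ is the density process of $Q$, and $v(t,\cdot)$ is a profile for each $t>0$. So the pair is horizon-free.

By (4.1), $\int_0^\infty|u_t-u_t^n|^2dt\to0$ in $Q$-probability. Hence $Q[u_\infty=u_\infty^n]\to1$, and the spectrum is $\lim m^n=m$. □

## 11. Examples

**11.1 Example.** *The linear cases.* If $K$ is a cone, all power investors have the same deflator $Y$, and the pair with spectrum $m$ has $X=\int X^{[k]}m(dk)$. This buy-and-hold mixture is the known Widder representation. If $K$ is a single point, they all have the same $X$, and $Y=\int Y^{[k]}m(dk)$. In both cases $Q=\int Q^{[k]}m(dk)$, and the spectrum is read off from $W_t/t\to u_\infty\eta(u_\infty)$.

**11.2 Example.** *Two partners, arbitrary $K$.* Let $m$ charge exactly two points $k_1<k_2$ of $(-1,1)$. Let $\chi(k)=ck+c'$ be the chord of $H$ between them. Define $\phi:\mathbb R\to(k_1,k_2)$ by
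$$\int_{\phi(0)}^{\phi(y)}\frac{a(k)\,dk}{\chi(k)-H(k)}=y,\qquad A(\phi(0))=\int A\,dm.$$
Then $v(t,s)=\int_0^{s-ct}\phi(y)\,dy-c't$ is a basic solution, with $q=\chi(u)-H(u)$. Since $\int q_t^2\,dt<\infty$ under $Q$, its spectrum lives on $\{k_1,k_2\}$. The martingale property of $M$ shows that it equals $m$. These pairs are therefore given by quadratures for every $K$.

**11.3 Example.** *Long-run behavior under $P$.* In Example 11.2, $S_t-ct$ is a time-homogeneous diffusion under $P$, with drift $A(\phi)-\phi\,a(\phi)-c$. Take $d=1$, $r=0$, $b=\sigma=1$, and risk aversions $2$ and $\frac12$.

For $K=[0,1]$ one finds $c=1$, and the drift tends to $\pm\frac18$ at $\pm\infty$. So the portfolio converges to $\frac12$ or to $1$, each with positive probability.

For $K=[1,\infty)$ again $c=1$, but the drift tends to $\mp\frac12$ at $\pm\infty$. The diffusion is positive recurrent, and the portfolio oscillates forever between 1 and 2.

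Neither behavior occurs for a cone, where the logarithm of the ratio of the two funds is a Brownian motion with constant drift. There the limit is deterministic, or the portfolio is null recurrent.

## 12. Extensions and limitations

1. Apart from the converse in Theorem 3.3(iii), the proofs use only that $f$ is concave and Lipschitz on a closed convex domain. They therefore cover a constant higher interest rate for borrowing, with or without constraints, as in Appendix B of CK.

2. We have not classified the pairs whose spectrum charges $R=0$ or $R=\infty$. Their utilities violate the Inada conditions. For general $K$ we have not determined which spectra with noncompact support give Inada utilities.

3. Constant coefficients are used in (5.2) and (5.3). Time-dependent or random coefficients, and consumption, are not treated.

## APPENDIX

**A.1 Proposition.** (a) *Where a solution has slopes in $J$, the function $M$ obeys interior $C^{1+\kappa/2,\,2+\kappa}$ bounds for some $\kappa>0$, and $q$ obeys interior $W^{1,2}_p$ bounds for all finite $p$. In a given market, the bounds depend only on $J$, on $p$, and on the distance to the lateral and terminal boundaries.*

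(b) *Every profile $w$ with slopes in $J$ is the terminal value of a basic solution with slopes in $J$, for any finite horizon $T$.*

(c) *If $w$ is smooth, then $u$ and $q$ are bounded and continuous up to $T$ for this solution.*

*Proof.* We use the linear estimates of Krylov and Safonov (1981) and of Ladyzhenskaya, Solonnikov and Ural'ceva (1968), Chapter IV.

(a) Equation (5.2) is linear and uniformly parabolic in $M$, with bounded coefficients. So $M$ is Hölder continuous. The coefficients are Lipschitz functions of $M$, and the Schauder estimates give the first bound.

The difference quotients of $M$ in $s$ then satisfy the same linear equation with a bounded right side. The $L^p$ estimates give the second bound, and (5.3). For Itô's formula in these spaces see Krylov (1980), Section 2.10.

(b) Extend $a$ and $H'$ from $J$ as bounded Lipschitz functions, with $a\ge a_0$, and mollify $A,H,w$. Theorem V.8.1 of Ladyzhenskaya, Solonnikov and Ural'ceva gives a bounded smooth solution of
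$$\partial_tu+(a(u)u_s)_s+H'(u)u_s=0,\qquad u(T,\cdot)=w'.$$
By the maximum principle it takes values in $J$. The function $v=w+\int_t^T[A(u)_s+H(u)]\,dt'$ has $v_s=u$ and solves the mollified form of (5.1).

Since $\partial_tv+av_{ss}$ is bounded and $w$ is Lipschitz, Itô's formula gives
$$|v(t,s)-w(s)|\le C\big(\sqrt{T-t}+T-t\big).$$
This bound and those of (a) are uniform in the mollification. The Arzelà–Ascoli theorem gives the required solution.

(c) The terminal values of $M$ are now uniformly bounded in $C^{1,1}$. So the Hölder and $W^{1,2}_p$ estimates for (5.2) hold up to $T$. For $p>3$, the Sobolev embedding makes $q=M_s$ bounded and Hölder continuous there. □
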